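# Kernel Vector Quantization with Multiplicative Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Selecting $k$ of $n$ data points with minimum Maximum Mean Discrepancy (MMD) to the full dataset is the task behind support points, data twinning and kernel thinning. Existing guarantees are additive and do not compare the result with the best codebook for the given data. We give a randomized polynomial-time algorithm with a multiplicative guarantee on every dataset in $\mathbb R^d$. For the energy distance and the Laplacian kernel, its ratio is $O(\sqrt{\min\{d,\log n\}}\,\log k)$. For their fractional versions of order $\beta<1$, it is $O(\min\{d,\log n\}^{\beta/2})$, a constant in fixed dimension. We also show that every near-optimal MMD codebook approximates balanced $k$-medoids, with a ratio that is tight for $\beta<1$. Both results rest on a reverse inequality between transport cost and squared MMD for integer vectors. For the Gaussian kernel, the approximation problem is NP-hard and the medoid guarantee fails.

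## I. Introduction

Hard Vector Quantization (VQ) replaces a large dataset by a few of its own points, called prototypes. Distance-based methods such as $k$-medoids (MED-VQ) ask that every point be close to the prototype serving it. Methods based on Kernel Density Estimation (KDE-VQ) ask that the prototypes reproduce the data distribution, as measured by the MMD. The second criterion underlies Hopfield quantizers [3], support points [4], data twinning [5], and kernel herding and thinning [6]–[9].

Minimizing the MMD over subsets is NP-hard, and the known algorithms bound the error by a worst-case rate. The optimum for a given dataset can be arbitrarily far below that rate. This leaves two questions which, to our knowledge, are open even in the plane. Can the optimal MMD be approximated efficiently within a small *factor*? Does a near-optimal MMD codebook also have a near-optimal distance-based cost?

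We answer both by building on an idea of Gerlach, Mücke and Bauckhage [1]. They showed that, for a fixed number of prototypes, the squared MMD of a normalized kernel $K$ is a centrality-minus-diversity objective for the distance $D=1-K$. One function is therefore both a convex quadratic form and a signed sum of distances. We use the first description to relax the problem and the second to round it. We make three contributions:

- We prove that the matching cost between two codebooks is at most a small multiple of their unnormalized squared MMD (Theorem 1).
- We derive a polynomial-time multiplicative approximation for KDE-VQ, with no assumption on the data (Theorem 2).
- We show that near-optimal KDE-VQ codebooks approximate balanced $k$-medoids (Theorem 3), and we establish limits of these results (Propositions 4 and 5).

Sec. II reviews earlier work and Sec. III defines the two objectives. The results are proved in Sec. IV and discussed in Sec. V. Sec. VI concludes.

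## II. Related Work

Quadratic binary formulations of MED-VQ and KDE-VQ were proposed in [2] and [3] and identified with each other in [1], which does not study approximation. Additive bounds are known for herding and greedy selection [6], [7] and for kernel thinning [8], [9]. Sharp rates for power kernels and Ahlfors-regular targets are given in [10].

For $k=n/2$, KDE-VQ is metric minimum bisection up to an additive constant. That problem is exactly solvable in tree metrics [13] and has an approximation scheme in general metrics [14]. The constant can exceed the optimal MMD by any factor, so the scheme again gives only an additive guarantee.

Known bounds on the Wasserstein distance in terms of MMD are of Hölder type, with exponents that deteriorate with the dimension [10]–[12]. Closest to Theorem 1 are the lower bounds of Alexander [16] and Ball [17] for Euclidean distance forms. These depend on the spacing of the points, which can be arbitrarily smaller than the matching cost.

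We combine several known tools:

- ball carving after a random projection [18], [19];
- hyperplane partitions that realize the Laplacian kernel [21];
- bottom-up matching in nested partitions [20];- pipage rounding [22].

Convex relaxation and rounding were applied to diversity maximization in negative-type distances in [15]. Usual tree embeddings control each distance in expectation, which does not suffice for signed sums. We control the whole quadratic form, and we use the resulting tree to choose the center of a convex relaxation.

## III. Background

The data are $x_1,\dots,x_n\in\mathbb R^d$, possibly repeated but not all equal, and $2\le k<n$. We write
$$\mathcal Z=\{z\in\{0,1\}^n:\mathbf 1^\top z=k\},\qquad m=\tfrac kn\mathbf 1 .$$
A vector $w$ is *neutral* if $\mathbf 1^\top w=0$. We put $w(C)=\sum_{i\in C}w_i$ and denote the unit vectors by $e_i$.

Except in Proposition 5, distances are $D_{ij}=\varphi(\|x_i-x_j\|)$ with
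$$\varphi(r)=r^\beta\qquad\text{or}\qquad\varphi(r)=1-e^{-r^\beta},\qquad 0<\beta\le1 .$$
We call these the *power* and the *normalized* case. For $\beta=1$ they give the energy distance and the Laplacian kernel. A bandwidth can be absorbed by scaling the data. Since $\varphi$ is increasing and concave with $\varphi(0)=0$, the triangle inequality holds for $D$. Implied constants depend only on $\beta$.

We count real arithmetic, elementary functions and sampling from standard distributions at unit cost. Polynomial time means expected time polynomial in $n$, $d$ and the logarithm of the ratio of the largest to the smallest nonzero Euclidean distance.

### A. $k$-Medoids

For neutral $w$, let $W(w)$ be the minimum $D$-cost of transporting its positive part to its negative part. This is a seminorm. For integer $w$, it is attained by a matching of $\|w\|_1/2$ pairs of unit charges.

The *balanced $k$-medoids* cost $\mathcal M(z)$ is the minimum cost of transporting $z$ to $m$. By the triangle inequality, $\mathcal M(z)=W(z-m)$. If $k$ divides $n$, then $\frac nk\mathcal M(z)$ is the cost of the best assignment in which every prototype serves exactly $n/k$ points. We write $\mathcal M^*=\min_{z\in\mathcal Z}\mathcal M(z)$.

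### B. Kernel Density Estimation

For neutral $w$, define $\mathcal E(w)=-w^\top Dw$. If $D=\mathbf 1\mathbf 1^\top-K$, this equals $w^\top Kw$. The identity of [1] then reads
$$k^2\,\mathrm{MMD}^2=\mathcal E(z-m)=-z^\top Dz+\tfrac{2k}{n}(D\mathbf 1)^\top z-m^\top Dm .\tag{1}$$
In the power case, (1) is $k^2$ times the energy distance of order $\beta$. KDE-VQ asks for $\mathcal E^*=\min_{z\in\mathcal Z}\mathcal E(z-m)$. A single exchange satisfies
$$\mathcal E(e_i-e_j)=2D_{ij}.\tag{2}$$

We compare $\mathcal E$ with the nonnegative Gaussian and Laplacian forms
$$G_s(w)=\sum_{i,j}w_iw_je^{-s\|x_i-x_j\|^2/2},\qquad L_t(w)=\sum_{i,j}w_iw_je^{-t\|x_i-x_j\|}.$$
Let $T=Z^{-2}$ for a standard normal $Z$. Then $\mathbb E\,e^{-Tr^2/2}=e^{-r}$, and $t^2T$ has the density
$$f_t(s)=\frac{t}{\sqrt{2\pi}}\,s^{-3/2}e^{-t^2/(2s)}.$$
Hence $L_t=\int G_sf_t(s)\,ds$. Since $f_t/t$ decreases in $t$,
$$L_t\le (t/t')\,L_{t'}\qquad\text{for }0<t'\le t.\tag{3}$$

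There is a constant $t_0$, equal to $0$ in the power case and to a power of two otherwise, such that on neutral vectors
$$\begin{aligned}
t^{-1}L_t&\le\mathcal E\quad\text{for all }t>0\text{ with }t\ge t_0 &&(\beta=1),\\
\sum_{t\in2^{\mathbb Z},\ t\ge t_0}t^{-\beta}L_t&\le O(1)\,\mathcal E &&(\beta<1).
\end{aligned}\tag{4}$$

For $\beta=1$, apply (3) with $t'\to0$ in the power case and with $t'=t_0=1$ in the normalized case.

For $\beta<1$, write $\varphi(r)=\int(1-e^{-tr})\lambda(dt)$, so that $\mathcal E=\int L_t\,\lambda(dt)$. In the power case, $\lambda((t,\infty))=t^{-\beta}/\Gamma(1-\beta)$. In the normalized case, $\lambda$ is the one-sided stable law and this formula holds asymptotically as $t\to\infty$ [23, XIII.6]. Thus $\lambda((t/2,t])=\Omega(t^{-\beta})$ for $t\ge t_0$, and (4) follows from (3).

In particular, $\mathcal E$ is positive semidefinite on neutral vectors.

## IV. Approximation of KDE and MED

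For $N\ge2$ and a sufficiently large constant $C_\beta$, put
$$\alpha_N=C_\beta\,\min\{d,\ln N\}^{\beta/2}\cdot\begin{cases}1&\text{if }\beta<1,\\ \ln k&\text{if }\beta=1.\end{cases}$$

### A. From MMD to Transport

We first construct partitions with small cells whose squared imbalances are controlled by the Laplacian form.

**Proposition 1.** *Consider $N\ge2$ points in $\mathbb R^d$ and a finite set $I\subset2^{\mathbb Z}$. Let $q=36\min\{d,\lceil\ln N\rceil\}$ and $\kappa=8\sqrt q$. In expected time polynomial in $N$, $d$ and $|I|$, one can sample nested partitions $(\Pi_t)_{t\in I}$ of the indices, finer for larger $t$, such that:*

*(a) $\mathbb E\sum_{C\in\Pi_t}w(C)^2\le60\,L_t(w)$ for all $t\in I$ and all real $w$.*

*(b) With probability at least $3/4$, every cell of every $\Pi_t$ has Euclidean diameter at most $\kappa/t$.*

*Proof.* We combine two independent mechanisms.

*Hyperplanes.* Take a Poisson process of triples $(g,b,\tau)\in\mathbb R^d\times\mathbb R\times(0,\infty)$ with intensity $\sqrt{\pi/2}\;\mathcal N(0,I_d)(dg)\,db\,d\tau$. At level $t$, cut along all hyperplanes $g^\top x=b$ with $\tau\le t$. Two points with difference $v$ stay together with probability $e^{-t\|v\|}$.

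*Balls.* Draw a standard Gaussian matrix $A\in\mathbb R^{q\times d}$, and draw $U\in[1,2]$ with $\ln U$ uniform. For each $t\in I$, let centers arrive in $\mathbb R^q$ by an independent homogeneous space-time Poisson process. Assign $Ax_i$ to the first center within distance $Uq/t$.

Let $\Pi_t$ be the common refinement of the hyperplane partition at level $t$ and the ball partitions at all levels $t'\le t$ in $I$.

Only hyperplanes that separate a new pair, and centers that capture a new point, need to be generated. Each is drawn from a union of at most $N^2$ sets that have known measure and are easy to sample. Rejection sampling [25] therefore needs at most $N^2$ expected trials for each.

*Proof of (b).* With probability at least $3/4$, all differences $v$ of data points satisfy $\|Av\|\ge\sqrt q\,\|v\|/2$.

- If $q=36d$, use the bound $\Pr[s_{\min}(A)<\sqrt q-\sqrt d-\tau]\le e^{-\tau^2/2}$ of [24] with $\tau=2\sqrt d$.
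- Otherwise use $\Pr[\chi_q^2\le q/4]\le e^{-0.3q}$ and a union bound.

Points in one cell have $\|Av\|\le4q/t$, and hence $\|v\|\le\kappa/t$.

*Proof of (a).* Let $B$ be the unit ball of $\mathbb R^q$ and $\omega_q$ its volume. In a ball partition of radius one, two points with difference $y$ share a center with probability
$$h(y)=\frac{\operatorname{vol}(B\cap(B+y))}{\operatorname{vol}(B\cup(B+y))},\qquad\text{where}\quad 1-h(y)\le\frac{2\omega_{q-1}}{\omega_q}\|y\|\le2\sqrt q\,\|y\| .$$
As a collision probability, $h$ is positive definite. It is also continuous, so Bochner's theorem gives a random vector $\xi$ with $h(y)=\mathbb E\,e^{i\xi^\top y}$.

Fix $t$, take independent copies $\xi_{t'}$, and put
$$S=\Big\|\frac1q\sum_{t'\in I,\ t'\le t}\frac{t'}t\,\xi_{t'}\Big\|^2 .$$
Averaging over $A$ gives
$$\mathbb E\prod_{t'\le t}h\Big(\frac{t'Av}{tq}\Big)=\mathbb E\,e^{-S\|v\|^2/2}.\tag{5}$$
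Since $\sum_{t'\le t}t'/t\le2$ and $\mathbb E\|Av\|\le\sqrt q\,\|v\|$, the left side is at least $1-4\|v\|$. Taking $\|v\|=s^{-1/2}$ yields
$$\Pr[S\ge s]\le\frac{4s^{-1/2}}{1-e^{-1/2}}\le11s^{-1/2}.$$
On $(0,\infty)$, the variable $V=S/U^2$ therefore has the density
$$p(s)=\frac{\Pr[s\le S\le4s]}{s\ln4}\le8s^{-3/2}.$$

Let $T$ be as in Sec. III-B and independent of $V$. By (5), two points share a cell of $\Pi_t$ with probability $\mathbb E\,e^{-t^2(T+V)\|v\|^2/2}$. Hence
$$\mathbb E\sum_{C\in\Pi_t}w(C)^2=\mathbb E\,G_{t^2(T+V)}(w).$$
Splitting according to whether $V\le s/2$, the density of $T+V$ at $s$ is at most
$$\sup_{[s/2,s]}f_1+\Pr[T\le s/2]\sup_{[s/2,s]}p\ \le\ 2^{3/2}f_1(s)+e^{-1/s}\cdot8\cdot2^{3/2}s^{-3/2}\ \le\ 60f_1(s).$$
Since $G_s\ge0$ and $\mathbb E\,G_{t^2T}=L_t$, claim (a) follows. ∎

We now weight the levels. A *tree form* is a quadratic form
$$Q(w)=\sum_{t\in I}a_t\sum_{C\in\Pi_t}w(C)^2$$
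with nested partitions and weights $a_t\ge0$.

**Proposition 2.** *For any $N\ge2$ points, $k\ge2$ and $R>0$, one can sample in polynomial time a tree form $Q$ such that:*

*(a) $\mathbb E\,Q(w)\le\alpha_N\,\mathcal E(w)$ for every neutral $w$.*

*(b) With probability at least $3/4$, every neutral integer vector $u$ with $\|u\|_1\le2k$ and $W(u)\ge R$ satisfies $Q(u)\ge R$.*

*Proof.* Put $\kappa'=\max\{2\kappa,t_0\}$ and $a_t=2(\kappa'/t)^\beta$. For a pair at Euclidean distance $r>0$, let $t_{ij}$ be the smallest power of two with $t_{ij}>\kappa/r$ and $t_{ij}\ge t_0$. Either $t_{ij}\le2\kappa/r$, or $t_{ij}=t_0$ and we are in the normalized case. Using $\varphi(r)\le r^\beta$ or $\varphi\le1$, respectively, we get
$$D_{ij}\le(\kappa'/t_{ij})^\beta .\tag{6}$$

Apply Proposition 1 with the following levels.

- For $\beta<1$, let $I$ consist of all values $t_{ij}$.
- For $\beta=1$, let $I$ consist of the powers of two $t\ge t_0$ in $(\kappa'/(2R),\,2k\kappa'/R]$. There are $O(\ln k)$ of them.

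Claim (a) follows from Proposition 1(a) and (4).

For (b), assume the event of Proposition 1(b). Then all levels $t\ge t_{ij}$ in $I$ separate $i$ from $j$. Let $\delta_{ij}$ be the sum of $a_t$ over the levels that separate them. We claim that
$$\delta_{ij}\ge2\min\{D_{ij},R\}\qquad\text{whenever }D_{ij}\ge R/(2k).\tag{7}$$
If $t_{ij}\in I$, this follows from (6). Otherwise $\beta=1$, and (6) gives $t_{ij}\le2k\kappa'/R$, so we must have $t_{ij}\le\kappa'/(2R)$. The power of two $t\in(\kappa'/(2R),\kappa'/R]$ then lies in $I$, separates the pair, and has $a_t\ge2R$. This proves (7).

View $u$ as a collection of unit charges. Match opposite charges inside cells as far as possible, from the finest level to the coarsest, and match the rest arbitrarily. Exactly $|u(C)|$ charges of a cell $C$ are matched outside it. Since $u(C)$ is an integer, $|u(C)|\le u(C)^2$. Therefore
$$\sum_{\text{matched }(i,j)}\delta_{ij}\le Q(u).$$

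The matching has at most $k$ pairs and costs at least $W(u)\ge R$. If some pair has $D_{ij}\ge R$, then (7) gives $Q(u)\ge R$. Otherwise the pairs with $D_{ij}\ge R/(2k)$ cost at least $R/2$ in total, and (7) again gives $Q(u)\ge R$. ∎

**Theorem 1.** *Every neutral integer vector $u$ with $\|u\|_1\le2k$ satisfies*
$$W(u)\le2\alpha_{2k}\,\mathcal E(u).$$

*Proof.* We may assume $W(u)>0$. Apply Proposition 2 to the support of $u$ with $R=W(u)$. Then $\frac34W(u)\le\mathbb E\,Q(u)\le\alpha_{2k}\,\mathcal E(u)$. ∎

Integrality is essential, since $W$ scales linearly and $\mathcal E$ quadratically. Theorem 1 thus does not apply to the error $z-m$, but it does apply to the difference of two codebooks.

### B. Approximating KDE-VQ

Fix $z^0\in\mathcal Z$. Let $\mathcal P$ be the set of nonnegative matrices $(\pi_{ij})$, indexed by the pairs with $z^0_i=1$ and $z^0_j=0$, whose row and column sums are at most one. These are fractional exchanges of prototypes. Define
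$$y(\pi)=z^0+\sum_{i,j}\pi_{ij}(e_j-e_i),\qquad F(\pi)=\mathcal E(y(\pi)-m)+3\sum_{i,j}D_{ij}\pi_{ij}.$$
The function $F$ is convex. For every $y\in[0,1]^n$ with $\mathbf 1^\top y=k$, an optimal transport plan for $z^0-y$ lies in $\mathcal P$. Hence
$$\min_{\mathcal P}F\le\mathcal E(y-m)+3W(y-z^0).\tag{8}$$

**Proposition 3.** *Given $\pi\in\mathcal P$, one can compute in polynomial time a codebook $z\in\mathcal Z$ with*
$$\mathcal E(z-m)+W(z-z^0)\le F(\pi).$$

*Proof.* Let $\Psi(\pi)=F(\pi)-2\sum D_{ij}\pi_{ij}^2\le F(\pi)$. If $\pi$ is integral, then $z=y(\pi)$ lies in $\mathcal Z$ and $\Psi(\pi)\ge\mathcal E(z-m)+W(z-z^0)$. It suffices to make $\pi$ integral without increasing $\Psi$.

The fractional entries form a bipartite graph. Choose a cycle in it or, if there is none, a maximal path. Let $\sigma$ assign alternating signs $\pm1$ to the chosen edges.

Passing to $\pi+\theta\sigma$ preserves all row and column sums except at the ends of a path. An end has exactly one fractional entry, and its other entries vanish because its sum is at most one. So $\pi+\theta\sigma$ stays in $\mathcal P$ as long as its entries stay in $[0,1]$. This defines an interval of values $\theta$ with $0$ in its interior.

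The vector $y(\pi)$ changes by $\theta v$, where $v=0$ for a cycle and $v=\pm(e_a-e_b)$ for a path with ends $a,b$. By (2) and the triangle inequality, the coefficient of $\theta^2$ in $\Psi(\pi+\theta\sigma)$ is
$$\mathcal E(v)-2\sum_{\sigma_{ij}\ne0}D_{ij}\le0 .$$
Thus $\Psi$ is concave on the interval. At one of its endpoints, $\Psi$ has not increased and there are fewer fractional entries. At most $nk$ such steps are needed. ∎

Let $D_{\min}$ and $D_{\max}$ be the smallest and largest nonzero entries of $D$. For each $R=2^jD_{\min}$ with $0\le j\le\lceil\log_2(kD_{\max}/D_{\min})\rceil$, our algorithm performs four steps.

1. Sample a tree form $Q$ by Proposition 2.
2. Find $z^0\in\mathcal Z$ minimizing $Q(z-m)$.
3. Minimize $F$ over $\mathcal P$ to additive accuracy $D_{\min}$.
4. Round the result by Proposition 3.

Among all codebooks from Steps 2 and 4, it returns one with the smallest value of (1).

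**Theorem 2.** *The algorithm runs in polynomial time. With probability at least $1/2$, its output $z$ satisfies*
$$\mathcal E(z-m)\le(1+128\,\alpha_n)\,\mathcal E^* .$$

*Proof.* The term of a cell $C$ in $Q(z-m)$ depends only on the count $z(C)\in\{0,\dots,k\}$. Step 2 is therefore a dynamic program over the nested cells, which stores the best value for each count and merges children one at a time. Step 3 is a convex quadratic program over an explicit polytope, which the ellipsoid method solves to the stated accuracy in polynomial time.

Let $z^*$ be optimal and write $\alpha=\alpha_n$. We first show that, for one value of $R$ and with probability at least $1/2$,
$$W(z^0-z^*)\le32\,\alpha\,\mathcal E^* .\tag{9}$$
If no value of $R$ exceeds $16\alpha\mathcal E^*$, this holds because $W(z^0-z^*)\le kD_{\max}$.

Otherwise take the smallest value $R>16\alpha\mathcal E^*$. By Markov's inequality and a union bound, with probability at least $1/2$ both the event of Proposition 2(b) and $Q(z^*-m)\le4\alpha\mathcal E^*$ hold. The choice of $z^0$ then gives
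$$Q(z^0-z^*)\le2Q(z^0-m)+2Q(z^*-m)\le16\alpha\mathcal E^*<R .$$
Since $z^0-z^*$ is a neutral integer vector with $\|z^0-z^*\|_1\le2k$, we get $W(z^0-z^*)<R$. If $R=D_{\min}$, this matching cost is zero. Otherwise $R\le32\alpha\mathcal E^*$. This proves (9).

If $W(z^0-z^*)=0$, then $z^0$ selects the same locations as $z^*$ and is optimal. Otherwise $D_{\min}\le W(z^0-z^*)$. By Proposition 3, (8) with $y=z^*$, and (9), the codebook of Step 4 has value at most
$$\mathcal E^*+3W(z^0-z^*)+D_{\min}\le(1+128\alpha)\,\mathcal E^* .\qquad∎$$

Independent repetitions reduce the failure probability exponentially.

### C. Approximating MED-VQ

The next guarantee holds however the codebook was found.

**Theorem 3.** *If $\tilde z\in\mathcal Z$ satisfies $\mathcal E(\tilde z-m)\le\rho\,\mathcal E^*$ with $\rho\ge1$, then*
$$\mathcal M(\tilde z)\le\big(12(\rho+1)\,\alpha_{2k}+4\big)\,\mathcal M^* .$$

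*Proof.* Let $z^0$ minimize $\mathcal M$. Proposition 3 and (8) with $y=m$ give $z\in\mathcal Z$ with
$$\mathcal E(z-m)+W(z-z^0)\le3\mathcal M^* .\tag{10}$$
In particular $\mathcal E^*\le3\mathcal M^*$, so
$$\mathcal E(\tilde z-z)\le2\mathcal E(\tilde z-m)+2\mathcal E(z-m)\le6(\rho+1)\mathcal M^* .$$
Theorem 1 yields $W(\tilde z-z)\le12(\rho+1)\alpha_{2k}\mathcal M^*$. The claim follows from
$$\mathcal M(\tilde z)\le W(\tilde z-z)+W(z-z^0)+W(z^0-m).\qquad∎$$

The ratio does not depend on $n$, and the result extends to the support points of [4].

**Corollary 1.** *Let $\mu$ be a probability measure on $\mathbb R^d$ with $\int\varphi(\|x\|)\,d\mu<\infty$. Theorem 3 holds with $m$ replaced by $k\mu$, codebooks replaced by sums of $k$ Dirac measures in $\mathbb R^d$, and minima replaced by infima.*

*Proof.* Take any codebook $z^0=\sum_i\delta_{c_i}$. An optimal transport plan splits $k\mu$ into probability measures $\mu_i$ with $\sum_i\int D(c_i,\cdot)\,d\mu_i=\mathcal M(z^0)$. Draw independent points $Y_i\sim\mu_i$ and put $z=\sum_i\delta_{Y_i}$. Then
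$$\mathbb E\,\mathcal E(z-k\mu)=\sum_i\iint D\,d\mu_i\,d\mu_i\le2\mathcal M(z^0),\qquad \mathbb E\,W(z-z^0)\le\mathcal M(z^0).$$
Some outcome thus satisfies (10) with $\mathcal M(z^0)$ in place of $\mathcal M^*$. Continue as before and take the infimum over $z^0$. ∎

### D. Limits of the Guarantees

For $\beta<1$, the order of the factors in Theorems 1 and 3 cannot be improved.

**Proposition 4.** *Let $0<\beta\le1$. For all large $d$, there is an instance in $\mathbb R^d$ with $\ln k=\Theta(d)$ that has*

- *a neutral integer vector $u$ with $\|u\|_1\le2k$ and $W(u)=\Omega(d^{\beta/2})\,\mathcal E(u)>0$, and*
- *a codebook $z$ with $\mathcal E(z-m)=O(\mathcal E^*)$ and $\mathcal M(z)=\Omega(d^{\beta/2})\,\mathcal M^*>0$.*

*Proof.* It suffices to treat the power case, since the normalized case follows by shrinking the instance. For neutral $w$,
$$\mathcal E(w)=c_\beta\int_0^\infty G_s(w)\,s^{-1-\beta/2}\,ds\tag{11}$$
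with a constant $c_\beta>0$.

*The vector.* Let $c=0.04$. A Hamming ball of radius $cd$ has at most $2^{d/4}$ points. By the Gilbert–Varshamov bound, there is a linear code $\mathcal C\subset\{0,1\}^d$ of dimension $\lfloor d/2\rfloor$ and minimum distance at least $cd$.

For $b\in\{0,1\}^d$, put $u_b(x)=(-1)^{b\cdot x}$ on $\mathcal C$. Let $\zeta$ have independent Bernoulli coordinates with parameter $(1-e^{-s/2})/2\le s$. Writing $|x|$ for Hamming weight, we have $G_s(u_b)=|\mathcal C|\,g_b(s)$, where
$$g_b(s)=\sum_{x\in\mathcal C}(-1)^{b\cdot x}e^{-s|x|/2}=|\mathcal C|\,\Pr[\zeta\in b+\mathcal C^\perp].$$
These values are nonnegative, and their average over $b$ is one.

By counting, at least half of all $b$ have Hamming distance more than $cd$ from $\mathcal C^\perp$. For these $b$ and $s\le s_0:=4^{-2/c}$, we have $g_b(s)\le4^ds^{cd}\le s$. By averaging, one of them also satisfies $\int_{s_0}^\infty g_b(s)s^{-1-\beta/2}ds=O(1)$. Fix it and write $u=u_b$.

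The signs of $u$ split $\mathcal C$ into halves $X$ and $Y$ of size $\ell=|\mathcal C|/2$. By (11) and the minimum distance,
$$\mathcal E(u)=O(\ell),\qquad W(u)\ge\ell\,(cd)^{\beta/2}.$$

*The codebook.* Take $2d-1$ copies of each point of $X$ and one copy of each point of $Y$. Add $d$ copies each of two points $a,a'$ with $\|a-a'\|^\beta=\ell$, placed far from the cube. Let $k=\ell+1$, so that $k/n=1/(2d)$.

Selecting $X\cup\{a\}$ shows that $\mathcal M^*\le\ell\,d^{\beta/2}/(2d)+\ell/2\le\ell$. Now let $z$ select $Y\cup\{a\}$. After merging copies,
$$z-m=\pm\big(1-\tfrac1{2d}\big)u+\tfrac12(\delta_a-\delta_{a'}).$$
Hence $\mathcal E(z-m)=O(\ell)$ and $\mathcal M(z)\ge\frac12\ell\,(cd)^{\beta/2}$.

Finally, the error $w$ of any codebook has weights in $\mathbb Z+\frac12$ at $a$ and $a'$. For $s\|a-a'\|^2\in[2,4]$, these two locations contribute at least $(1-e^{-1})/2$ to $G_s(w)$. The cube contributes a nonnegative amount, and the cross terms tend to zero as $a,a'$ move away from it. So $G_s(w)\ge1/4$ on this range, and (11) gives $\mathcal E^*=\Omega(\ell)$. ∎

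Some restriction on the kernel is also necessary.

**Proposition 5.** *Let $d=1$ and $D_{ij}=1-e^{-(x_i-x_j)^2/2}$.*

*(a) Approximating KDE-VQ within a factor $2^n$ is NP-hard.*

*(b) For $k=2$, an exact KDE-VQ minimizer can have $\mathcal M(z)=\Omega(n)\,\mathcal M^*$.*

*Proof.* If the data have diameter $\Delta$, Taylor's formula gives, for neutral $w$,
$$\Big|\mathcal E(w)-\Big(\sum_iw_ix_i\Big)^2\Big|\le\frac{\|w\|_1^2\,\Delta^4}8 .\tag{12}$$

(a) Deciding whether integers $1\le a_1,\dots,a_n\le H$ split into two parts of equal size and equal sum is NP-complete [26]. Put $k=n/2$ and $x_i=\varepsilon a_i$ with $\varepsilon=2^{-n}/(nH^2)$. By (12), a valid split has value at most $4^{-n}\varepsilon^2/32$, and every other codebook has value at least $\varepsilon^2/5$. A $2^n$-approximation therefore finds a valid split whenever one exists.

(b) Let $n=2\ell\ge6$. Take $\ell$ copies of $\varepsilon$, $\ell-2$ copies of $-\varepsilon$, and two copies of $\varepsilon/(\ell-1)$. The last two points form the only pair whose mean equals the mean of the data. By (12), this pair is optimal for small $\varepsilon$. It has $\mathcal M=\Omega(\varepsilon^2)$, whereas the pair $\pm\varepsilon$ has $\mathcal M=O(\varepsilon^2/\ell)$. ∎

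## V. Discussion

Our algorithm does not need the tree solution to have small MMD. Step 2 only guarantees a codebook that is close to an optimal one in transport cost. Step 3 then optimizes the true kernel objective, with a penalty for moving away from that codebook. By (2), this penalty also pays for the rounding. This is where the two descriptions of the objective in [1] are used together.

Theorem 3 gives a worst-case justification for the heuristic of [2] with the weight $2k/n$ from [1]. Any solver that approximately minimizes (1), including an annealer, also returns approximately optimal balanced medoids. Proposition 5 shows that this does not follow from the algebraic identity alone, which holds for the Gaussian kernel as well.

Three points remain unresolved:

- For $\beta=1$, the bounds of Theorems 1 and 3 exceed the lower bound of Proposition 4 by a factor $\ln k$. We do not know whether it can be removed.
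- The codebook in Proposition 4 is only approximately optimal, so exact minimizers may satisfy a better bound.
- We have no hardness result matching the ratio of Theorem 2.

## VI. Conclusion

We showed that optimal MMD subset selection admits a polynomial-time multiplicative approximation on every Euclidean dataset. The ratio is polylogarithmic for the energy distance and the Laplacian kernel, and constant in fixed dimension for their fractional versions. The underlying inequality between matching cost and squared MMD also implies that near-optimal density-based codebooks approximately solve balanced $k$-medoids.
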